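\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{remark}{Remark}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\MLE{{\sf MLE}}
\def\MWLE{{\sf MWLE}}
\def\Tr{{\sf Tr}}
\def\KL{{\sf KL}}
\def\deff{d_{\sf eff}}
\def\one{\mathbf{1}}
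\def\eps{\varepsilon}

\title{\textbf{Robustness to Mis-Specification is Almost Free until the Covariate Shift is Exponentially Large}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, a learner who trusts a parametric model should use the Maximum Likelihood Estimator (MLE), and one who does not is led to the Maximum Weighted Likelihood Estimator (MWLE). Their risks can differ by a factor exponential in the dimension, and the learner rarely knows which case applies. This paper determines the cost of serving both cases with \emph{one} estimator. Let $A=\Tr(\cI_T\cI_S^{-1})$ and $B=\Tr(G_wH_w^{-1})$ be the risk constants of MLE and MWLE. Among estimators that stay within a factor two of MLE when the model is correct, the smallest worst-case risk relative to MWLE is $(1+o(1))\max\{1,Q/B-1\}$ in large samples. Here $Q$ is the Chernoff bound on the upper $(A/B)$-quantile of the limiting loss of MWLE, and the $o(1)$ term vanishes as $B/A\to\infty$, \emph{uniformly} over the dimension, the model and the two covariate distributions. The formula has a phase transition. In the nested-ball example used to show the optimality of MWLE, the price tends to one in high dimension exactly when the ratio of the radii is at most $\sqrt{e/2}$. We also treat approximately specified models, where we find the optimal risk of an MLE-matching estimator at every level of mis-specification, up to constants, and attain all levels at once.
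\end{abstract}

\section{Introduction}
A predictor is often trained on one population (the source) and used on another (the target). Under covariate shift, the two populations have different laws for the covariates $X$ and share the law of $Y\mid X$. A basic decision in this setting is whether to reweight the source sample by the density ratio \citep{shimodaira2000,sugiyama2007}.

\citet{ge2023} give a clean answer to a learner who knows whether the parametric model is correct. If it is, the unweighted Maximum Likelihood Estimator (MLE) is minimax optimal, with excess risk of order $A/n$, where $A=\Tr(\cI_T\cI_S^{-1})$ compares the two Fisher informations. If it is not, MLE can be inconsistent. The Maximum Weighted Likelihood Estimator (MWLE) then has excess risk of order $B/n$, where $B=\Tr(G_wH_w^{-1})$, and they exhibit a problem on which this is optimal.

The gap between these answers is large. In that problem the source and target are uniform on concentric balls in $\bbR^d$. If the radii differ by a factor two, then $B/A=2^{d+2}$. A learner who is unsure of the model thus seems to face a choice between possible inconsistency and an exponential waste of data. We therefore ask:
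\begin{center}
\textit{If an estimator matches MLE when the model is right,\\ how close to MWLE can it be when the model is wrong?}
\end{center}
We call the best possible factor the \emph{price of robustness}. For the two balls above, it turns out to be about $2.69$ in high dimension. If the radii differ by less than $16\%$, it tends to one.

\paragraph{Our contributions.} Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G_wH_w^{-1}$.
\begin{enumerate}[leftmargin=*]
\item For each tolerance $\rho\ge1$, we give a rule that selects between MLE and MWLE. Its leading risk is at most $\rho$ times that of MWLE under \emph{every} regular ground truth, near or far from the model. We also bound its risk under a correct model. Both bounds are non-asymptotic, and neither needs a bounded density ratio.

\item We prove a lower bound for all estimators that matches in the \emph{leading constant}. The price of robustness is
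\[
(1+o(1))\,\max\Big\{1,\ \inf_{0<t<1/\lambda_1}\frac{2\log(B/A)-\sum_i\log(1-t\lambda_i)}{tB}-1\Big\},
\]
where the error term is controlled by $B/A$ alone. In particular, the price is of order $1+\log(B/A)/\deff$, with $\deff=B/\lambda_1$.

\item We evaluate the price for linear and logistic regression. In each example it tends to one up to an explicit exponential size of the shift, and grows beyond that point. The location of the transition can be moved by a single eigenvalue.

\item We quantify the effect of approximate specification. Suppose the sample is $k$ nats away from the model in total. Then one estimator, which does not know $k$, has risk at most of order
\[
\big(A+\lambda_1+\dots+\lambda_k+\lambda_1\min\{k,\log_+(\lambda_1/A)\}\big)/n .
\]
No estimator that matches MLE can improve the terms involving $k$, for any $k$.
\end{enumerate}

\paragraph{Why dimension helps.} To match MLE, an estimator must dismiss a correct model with probability at most about $A/B$. So cautious a test overlooks some bias. When the loss of MWLE is spread over many directions, it is tightly concentrated, and the overlooked bias costs no more than the variance that MWLE pays anyway. This balance fails only when $A/B$ is exponentially small in $\deff$.

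\subsection{Related work}
\paragraph{Weighting under covariate shift.} \citet{shimodaira2000} describes the bias--variance trade-off among weighted likelihood estimators and proposes an information criterion for choosing the weight. Importance-weighted cross-validation \citep{sugiyama2007} serves the same purpose. Recently, \citet{zhang2026} average over candidate estimators in a linear working model, and prove asymptotic optimality relative to the best convex combination of the candidates. Testing a model by comparing weighted and unweighted fits goes back to \citet{hausman1978} and \citet{dumouchel1983}. Our selection rule belongs to this family, and is close to Shimodaira's criterion with a larger penalty on MWLE. Our contribution is to find the right penalty and to show that no estimator of any form does better. \citet{ge2023} study the two specification regimes separately.

\paragraph{Doing well at a point.} Our problem reduces locally to estimating a normal mean under a constraint on the risk at the origin, a question in the tradition of \citet{hodges1952}. The closest earlier result is due to \citet{bickel1983}: for a scalar mean with unit variance, risk $a\to0$ at the origin forces a maximal risk of about $2\log(1/a)$. \citet{bickel1984} applies this viewpoint to nested parametric models, and \citet{brown1996} give a general two-point inequality. \citet{armstrong2025} compute optimally adaptive combinations of a restricted and an unrestricted estimator of a scalar parameter; see also \citet{chen2021}. For $d=1$ our formula recovers Bickel's logarithm. Two-point arguments give the order of the price, but they miss the constant and the transition when $\log(B/A)$ is comparable to $\deff$. To our knowledge, a sharp answer that is uniform over dimensions and covariance matrices is new even in the Gaussian problem. Our prior builds on the Gaussian priors of minimax signal detection \citep{ingster2003}.

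\paragraph{Shrinkage.} Stein-type shrinkage toward a restricted estimator can dominate an unrestricted one when the effective dimension is large enough \citep{green1991,hansen2016,cheng2019}. These results do not identify the smallest risk that can be had under the restricted model. In the isotropic Gaussian problem, the attainability of our threshold can already be read off from \citet{baranchik1970}, whose class contains a minimax estimator that vanishes on $\{\|x\|^2\le2(d-2)\}$. The same chi-square exponent calibrates the block thresholds of \citet{cai1999}, and Section~\ref{sec:approx} uses block thresholding as well. When the level of mis-specification is known, that section is related to estimation over ellipsoids \citep{pinsker1980} and to local sensitivity analysis \citep{armstrong2021,bonhomme2022}.

\section{Background and Problem Formulation}
This section sets up the problem and the two estimators that serve as benchmarks.

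\paragraph{Notations.} The letter $c$ stands for positive absolute constants. We write $\|\cdot\|$ for Euclidean and operator norms, $\|u\|_H^2=u^THu$, and $\log_+=\max\{\log,0\}$.

\subsection{Covariate shift and excess risk}
Let $\bbP_S$ and $\bbP_T$ be the source and target laws of $X$. We assume that the density ratio $w=d\bbP_T/d\bbP_S$ exists and is known. A \emph{ground truth} $M$ is a conditional law of $Y$ given $X$. We observe $n$ independent pairs with $x_i\sim\bbP_S$ and $y_i\mid x_i\sim M$, and write $\bbE_M$ for expectation under this source law.

The model is $\cF=\{f(y\,|\,x;\beta):\beta\in\Theta\}$ with $\Theta\subset\bbR^d$, and the loss is $\ell(x,y,\beta)=-\log f(y\,|\,x;\beta)$. We often drop $(x,y)$ from the notation. The excess risk on the target is
\[
R_M(\beta):=\bbE_M[w\,\ell(\beta)]-\min_{\beta'\in\Theta}\bbE_M[w\,\ell(\beta')].
\]
An estimator $\hat\beta$ takes values in $\Theta$. It may be randomized and may depend on $\bbP_S$ and $\bbP_T$. Since we track constants, we work with the normalized risk
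\[
\cR_n(\hat\beta,M):=2n\,\bbE_M\big[R_M(\hat\beta)\big].
\]

\subsection{The two likelihood estimators}
For a weight $v\in\{1,w\}$, let $\ell^v_n(\beta)=\frac1n\sum_iv(x_i)\ell(x_i,y_i,\beta)$ and $\bar\ell^v(\beta)=\bbE_M[v\,\ell(\beta)]$. Let $\hat\beta_v$ and $\beta_v$ be their minimizers over $\Theta$, so that $\beta_\MLE=\hat\beta_1$ and $\beta_\MWLE=\hat\beta_w$. Define
\[
H_v:=\bbE_M[v\,\nabla^2\ell(\beta_v)],\qquad G_v:=\bbE_M[v^2\,\nabla\ell(\beta_v)\nabla\ell(\beta_v)^T],
\]
and
\begin{equation}\label{eq:AB}
A:=\Tr(H_wH_1^{-1}G_1H_1^{-1}),\qquad V:=H_w^{-1/2}G_wH_w^{-1/2},\qquad B:=\Tr(V).
\end{equation}
The eigenvalues of $V$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\deff:=B/\lambda_1$. All these quantities depend on $M$, which we display when needed.

The constant $B$ is the limiting normalized risk of MWLE. The constant $A$ is the variance part of the normalized risk of MLE. We write $M_\beta$ for the law $f(\cdot\,|\,x;\beta)$, and call $M$ \emph{well-specified} if $M=M_{\beta^\star}$ for some $\beta^\star\in\Theta$. Under the conditions below, we then have $\beta_1=\beta_w=\beta^\star$, $G_1=H_1=\cI_S$ and $H_w=\cI_T$, where $\cI_S,\cI_T$ are the source and target Fisher informations. In this case $A=\Tr(\cI_T\cI_S^{-1})$.

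\section{The Price of Robustness under Covariate Shift}\label{sec:main}
In this section we define the price of robustness and compute it. Section~\ref{sec:upper} constructs the estimator, and Section~\ref{sec:lower} shows that it cannot be improved. Fix a constant $K\ge2$.

\begin{assumption}\label{assm}
The model $\cF$ satisfies the following conditions.
\begin{enumerate}[label=A.\arabic*,leftmargin=*]
\item The set $\Theta$ is compact and convex with diameter at most $K$, and $\ell$ is three times continuously differentiable in $\beta$. We write $F(x,y):=1+\max_{0\le j\le3}\sup_{\beta\in\Theta}\|\nabla^j\ell(x,y,\beta)\|$.
\item\label{assm:bartlett} For each $\beta$ in the interior of $\Theta$, we have $\bbE_{M_\beta}[(1+w)^8F^8]\le K$, and
\[
\bbE_{M_\beta}[\nabla\ell(\beta)\,|\,x]=0,\qquad \bbE_{M_\beta}[\nabla\ell(\beta)\nabla\ell(\beta)^T\,|\,x]=\bbE_{M_\beta}[\nabla^2\ell(\beta)\,|\,x].
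\]
\end{enumerate}
\end{assumption}

\begin{definition}[Regular ground truths]\label{def:class}
The class $\cM_K$ consists of all $M$ such that $\bbE_M[(1+w)^8F^8]\le K$ and, for both $v\in\{1,w\}$: the ball of radius $1/K$ around $\beta_v$ lies in $\Theta$; $G_v\succeq I/K$; and
\[
\bar\ell^v(\beta)-\bar\ell^v(\beta_v)\ge\|\beta-\beta_v\|^2/K\qquad\text{for all }\beta\in\Theta.
\]
\end{definition}

Assumption~\ref{assm} is in force throughout the paper. It consists of smoothness, a moment bound and the usual score identities. Definition~\ref{def:class} asks that both population problems be well posed. It does not require $M$ to be close to the model.

\begin{definition}[Price of robustness]
Let $M^\star\in\cM_{K/2}$ be well-specified. The price $\rho^\star$ at $M^\star$ is the infimum of all $\rho$ for which some sequence of estimators satisfies
\[
\limsup_{n\to\infty}\cR_n(\hat\beta_n,M^\star)\le2A(M^\star)\qquad\text{and}\qquad\limsup_{n\to\infty}\sup_{M\in\cM_K}\frac{\cR_n(\hat\beta_n,M)}{B(M)}\le\rho .
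\]
\end{definition}

The answer will be expressed through the following functions of $L>0$:
\begin{equation}\label{eq:Pi}
Q(L):=\inf_{0<t<1/\lambda_1}\frac{2L-\sum_{i}\log(1-t\lambda_i)}{t},\qquad \Pi(L):=\max\Big\{1,\ \frac{Q(L)}{B}-1\Big\}.
\end{equation}
The loss $2nR_M(\beta_\MWLE)$ converges in law to $\sum_i\lambda_ig_i^2$, with independent standard normal $g_i$. The number $Q(L)$ is the level at which the Chernoff bound on its upper tail equals $e^{-L}$.

\begin{proposition}\label{prop:Pi}
Let $h(s):=s-\log(1+s)$ for $s\ge0$. Then
\[
\max\Big\{1,\frac{2L}{\deff}\Big\}\ \le\ \Pi(L)\ \le\ \max\Big\{1,h^{-1}\Big(\frac{2L}{\deff}\Big)\Big\}\ \le\ \max\Big\{1,\frac{7L}{\deff}\Big\}.
\]
The middle inequality is an equality when all $\lambda_i$ are equal. Moreover, $\Pi(L')\ge(L'/L)\,\Pi(L)$ for $0<L'\le L$.
\end{proposition}
Since $h(1)=\log(e/2)$, we have $\Pi(L)=1$ whenever $e^L\le(e/2)^{\deff/2}$.

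\subsection{Upper bound for a selection rule}\label{sec:upper}
Let $\hat H_v$ and $\hat G_v$ be the sample versions of $H_v$ and $G_v$, evaluated at $\hat\beta_v$. Substituting them in \eqref{eq:AB} gives $\hat A,\hat V,\hat B$ and $\hat\lambda_1$. For a tolerance $\rho\ge1$, set
\[
\hat\rho:=\rho-11\sqrt{\rho\,(\hat A+\hat\lambda_1)/\hat B}
\]
and
\begin{equation}\label{eq:rule}
\hat\beta^{(\rho)}:=\begin{cases}\beta_\MLE&\text{if }\hat\rho\ge1\text{ and }n\|\beta_\MLE-\beta_\MWLE\|^2_{\hat H_w}\le(1+\hat\rho)\hat B,\\ \beta_\MWLE&\text{otherwise.}\end{cases}
\end{equation}
If one of the four sample matrices is not positive definite, the rule returns $\beta_\MWLE$. Note that the two fits are compared in the geometry of the target risk. A Hausman test would instead standardize their difference by its covariance.

\begin{theorem}\label{thm:upper}
Let $\rho\ge1$. There is $C=\text{Poly}(d,K,\rho)$ such that the following hold for all $n$ and all $M\in\cM_K$.
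\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\cR_n(\hat\beta^{(\rho)},M)\le\rho B+Cn^{-1/8}$.
\item If $M$ is well-specified, $1\le L\le\log(B/A)$ and $\rho\ge(1+500L^{-1/2})\,\Pi(L)$, then
\[
\cR_n(\hat\beta^{(\rho)},M)\le A+Be^{-L-\sqrt L}+Cn^{-1/8}.
\]
\end{enumerate}
\end{theorem}

The user chooses only $\rho$. Part (i) honors this tolerance under every regular ground truth, and part (ii) applies to all well-specified ones at the same time. For $L=\log(B/A)$, the leading term in part (ii) is $(1+e^{-\sqrt L})A$. So when $B/A$ is large, the rule also recovers the constant of MLE.

\subsection{Minimax lower bound}\label{sec:lower}
We next show that $\Pi(L)$ is the right tolerance. The lower bound constrains the estimator at only one well-specified ground truth.

\begin{theorem}\label{thm:lower}
Let $M^\star\in\cM_{K/2}$ be well-specified, let $L>0$, and compute $B$ and $\Pi$ at $M^\star$. Every sequence of estimators with $\limsup_n\cR_n(\hat\beta_n,M^\star)\le Be^{-L}$ satisfies
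\[
\liminf_{n\to\infty}\sup_{M\in\cM_K}\frac{\cR_n(\hat\beta_n,M)}{B(M)}\ \ge\ \max\big\{1,\ (1-30L^{-1/5})\,\Pi(L)\big\}.
\]
\end{theorem}

Together, the two theorems describe the whole trade-off for large $L\le\log(B/A)$. Gaining a factor $e^L$ over MWLE under a correct model costs a factor $\Pi(L)$ under an incorrect one. The end point of this range answers our question.

\begin{corollary}\label{cor:price}
Let $M^\star\in\cM_{K/2}$ be well-specified, with $L^\star:=\log(B/A)\ge2$. Then, with absolute constants,
\[
\Big|\frac{\rho^\star}{\Pi(L^\star)}-1\Big|\le\frac{c}{(L^\star)^{1/5}}\qquad\text{and}\qquad\rho^\star\asymp1+\frac{L^\star}{\deff}.
\]
\end{corollary}

The formula can be read as follows. To dismiss a correct model with probability about $A/B$, one must tolerate a squared distance $Q(L^\star)$ between the two fits. Noise accounts for $B$ of this distance, so a squared bias of $Q(L^\star)-B$ goes unnoticed. The worst case is the larger of this hidden bias and the variance $B$ of MWLE.

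\section{Applications}\label{sec:app}
We now compute the price in three examples, built on the models and source distributions of \citet{ge2023}. In each, $\Theta$ is a closed ball with $\beta^\star$ in its interior, and $K$ is large enough that Assumption~\ref{assm} holds and $M_{\beta^\star}\in\cM_{K/2}$. The price is defined for each $d$ by letting $n\to\infty$, and we report its limit as $d\to\infty$.

\subsection{Linear regression}
Here the model is $Y=X^T\beta+\xi$ with $\xi\sim\cN(0,1)$. We begin with the pair of covariate distributions for which \citet{ge2023} prove that MWLE is minimax optimal.

\begin{theorem}\label{thm:balls}
Fix $\kappa>1$. Let $\bbP_T$ and $\bbP_S$ be uniform on the centered balls of radii $1$ and $\kappa$. Then $B/A=\kappa^{d+2}$, and
\[
\lim_{d\to\infty}\rho^\star=\max\{1,h^{-1}(2\log\kappa)\}.
\]
The limit equals one if and only if $\kappa\le\sqrt{e/2}\approx1.166$.
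\end{theorem}

The next example has an unbounded density ratio.

\begin{theorem}\label{thm:shift}
Fix $\gamma>0$. Let $\bbP_S=\cN(0,I_d)$ and $\bbP_T=\cN(\alpha,I_d)$ with $\|\alpha\|^2=\gamma d$. Then
\[
\lim_{d\to\infty}\rho^\star=\max\{1,\ 8\gamma+4\log(4/3)-1\}.
\]
The limit equals one if and only if $\gamma\le\frac14-\frac12\log\frac43\approx0.106$.
\end{theorem}

\begin{remark}[The spectrum matters]
In Theorem~\ref{thm:shift}, all eigenvalues of $V$ are equal except one, which is about four times larger. This eigenvalue makes a vanishing contribution to $B$. Without it, however, the formula would put the transition at $\gamma=\frac12\log(e/2)\approx0.153$. The two traces and the dimension therefore do not determine the price.
\end{remark}

\subsection{Logistic regression}
Here $Y\in\{0,1\}$ and $\ell(x,y,\beta)=\log(1+e^{x^T\beta})-yx^T\beta$. The source is uniform on the sphere of radius $\sqrt d$, and $\|\beta^\star\|=1$. The target is a rare subpopulation, whose shape turns out to be irrelevant.

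\begin{theorem}\label{thm:logistic}
Fix $\gamma>0$. Let $\bbP_T$ be $\bbP_S$ conditioned on an arbitrary set of source probability $e^{-\gamma d}$. Then
\[
\lim_{d\to\infty}\rho^\star=\max\{1,h^{-1}(2\gamma)\}.
\]
The limit equals one if and only if the set has probability at least $(2/e)^{d/2}$.
\end{theorem}

\section{Approximately Specified Models under Covariate Shift}\label{sec:approx}
One motivation for the well-specified theory is that large models are nearly correct. Section~\ref{sec:main} compares such a model with MWLE, which may be too weak a benchmark. We now measure the error of the model on the source by
\[
k_n(M):=n\min_{\beta\in\Theta}\bbE_{x\sim\bbP_S}\,\KL\big(M(\cdot\,|\,x)\,\big\|\,f(\cdot\,|\,x;\beta)\big)\in[0,\infty],
\]
and ask for the best risk at each value of $k_n$. For real $0\le k<d$, let
\[
\Lambda_k:=\sum_{i\le\lfloor k\rfloor}\lambda_i+(k-\lfloor k\rfloor)\lambda_{\lfloor k\rfloor+1},
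\]
and let $\Lambda_k:=B$ for $k\ge d$. Also let $J:=1+\log_+(\lambda_1/A)$.

\subsection{Upper bound for a blockwise rule}
Instead of making one decision, we move from MWLE toward MLE separately at each scale of the spectrum of $V$. Let $\chi(s)=\cos(\frac\pi2\log_2s)$ on $[\frac12,2]$, and $\chi(s)=0$ elsewhere. For $j\in\mathbb Z$ put
\[
P_j:=\chi(2^{-j}V),\qquad a_j:=\sqrt{\Tr(P_j^2V)}+\sqrt{2^{j+2}J},\qquad\Gamma(z):=\sum_jP_j\,\pi_j(P_jz),
\]
where $\pi_j$ is the projection onto the centered ball of radius $a_j$. Note that $\sum_jP_j^2=I$. Let $\hat\Gamma$ be the same map built from $\hat V$ and $\hat A$, and define
\[
\tilde\beta:=\beta_\MWLE-n^{-1/2}\hat H_w^{-1/2}\,\hat\Gamma\big(\sqrt n\,\hat H_w^{1/2}(\beta_\MWLE-\beta_\MLE)\big).
\]
We return $\beta_\MWLE$ if a sample matrix is not positive definite or if this point is outside $\Theta$. The estimator has no tuning parameter, and it equals $\beta_\MLE$ when no projection is active.

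\begin{theorem}\label{thm:approx_upper}
As $n\to\infty$, uniformly over $M\in\cM_K$ and with $k=k_n(M)$,
\[
\cR_n(\tilde\beta,M)\le c\,\big(A+\Lambda_k+\lambda_1\min\{k,J\}\big)+o(1).
\]
\end{theorem}

\subsection{Optimality at every level}
\begin{theorem}\label{thm:approx_lower}
Let $M^\star\in\cM_{K/2}$ be well-specified, and compute $A,V,\lambda_1,\Lambda_k$ at $M^\star$. Suppose that $\limsup_n\cR_n(\hat\beta_n,M^\star)\le a$ for some $a\in(0,\infty)$. Then for every $k\in(0,\infty)$ there are $M_n\in\cM_K$ with $k_n(M_n)\le k$, $A(M_n)\to A$ and $V(M_n)\to V$, such that
\[
\limsup_{n\to\infty}\cR_n(\hat\beta_n,M_n)\ge c\,\big(\Lambda_k+\lambda_1\min\{k,1+\log_+(\lambda_1/a)\}\big).
\]
\end{theorem}

Taking $a$ to be a constant multiple of $A$ shows that both terms involving $k$ in Theorem~\ref{thm:approx_upper} are necessary. The remaining term $A$ is the well-specified minimax risk of \citet{ge2023}. Thus each nat of mis-specification costs one more eigenvalue of $G_wH_w^{-1}$, starting from the largest, and the requirement to match MLE adds $\lambda_1\min\{k,J\}$. Up to constants, there is no further trade-off between different levels of mis-specification.

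\section{Conclusion and Discussion}
We have determined, with its leading constant, the price of matching MLE under a correct model while competing with MWLE under an incorrect one. It depends only on the ratio of their risks and on the spectrum of $G_wH_w^{-1}$. It remains bounded until that ratio is exponential in the effective dimension.

The results have three limitations. First, the lower bounds and Theorem~\ref{thm:approx_upper} are asymptotic in $n$, and none of our results covers samples too small for MWLE to be accurate. Second, the constant is identified only as $B/A\to\infty$. We have not optimized the error term in Corollary~\ref{cor:price} or the numerical constants in the rule. Third, the density ratio is known. It would be interesting to find the price when the ratio must be learned from unlabeled target data.

\newpage
\appendix
\section{Proofs for Section \ref{sec:main}}
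In the appendices, $C$ denotes a quantity bounded by a polynomial in $d$, $K$ and, where it appears, $\rho$. On $\cM_K$, quadratic growth gives $H_v\succeq2I/K$. Hence $A$, $B$ and the eigenvalues of $H_v,G_v,V$ all lie in $[1/C,C]$. We write
\[
\psi(t):=-\frac12\sum_i\log(1-t\lambda_i),\qquad\text{so that}\qquad Q(L)=\inf_{0<t<1/\lambda_1}\frac{2(L+\psi(t))}{t}.
\]
The infimum is attained, because the objective diverges at both ends of the interval.

\subsection{Proofs for Proposition \ref{prop:Pi}}
\begin{proof}
We have $Q(L)-B=\inf_t\,(2L+2\psi(t)-tB)/t$ and $2\psi(t)\ge tB$. It follows that
\begin{equation}\label{eq:Qlower}
Q(L)-B\ge2\lambda_1L,
\end{equation}
and that $Q(L')-B\ge(L'/L)(Q(L)-B)$ for $L'\le L$. These give the first inequality and the last claim.

By convexity, $-\log(1-t\lambda_i)\le-(\lambda_i/\lambda_1)\log(1-t\lambda_1)$, with equality if $\lambda_i=\lambda_1$. Substituting $u=t\lambda_1$, we obtain
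\[
\frac{Q(L)}B\le\inf_{0<u<1}\frac{2L/\deff-\log(1-u)}{u}=1+h^{-1}(2L/\deff).
\]
The equality holds because $\max_u\{u(1+s)+\log(1-u)\}=h(s)$. Finally, convexity of $h$ gives $h(s)\ge s\log(e/2)$ for $s\ge1$, and $2/\log(e/2)<7$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:upper}}
We use the normalized vectors
\begin{gather*}
U:=\sqrt nH_w^{1/2}(\hat\beta_w-\beta_w),\qquad Y:=\sqrt nH_w^{1/2}(\hat\beta_1-\beta_1),\qquad b:=\sqrt nH_w^{1/2}(\beta_1-\beta_w),\\
D:=U-Y-b=\sqrt nH_w^{1/2}(\beta_\MWLE-\beta_\MLE).
\end{gather*}
Thus $U$ is the error of MWLE and $b+Y$ is the error of MLE. The vector $b$ is deterministic and may be of order $\sqrt n$. The influence functions are
\[
\varphi_U:=-wH_w^{-1/2}\nabla\ell(\beta_w),\qquad\varphi_Y:=-H_w^{1/2}H_1^{-1}\nabla\ell(\beta_1).
\]
They are centered, with $\bbE\,\varphi_U\varphi_U^T=V$ and $\bbE\|\varphi_Y\|^2=A$. Let $\bar U=n^{-1/2}\sum_i\varphi_U(x_i,y_i)$, and define $\bar Y$ in the same way. By Lemma~\ref{lem:aux}(a),
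\begin{equation}\label{eq:lin}
\bbE\|U-\bar U\|^2+\bbE\|Y-\bar Y\|^2\le C/n,\qquad\bbE\|U\|^8+\bbE\|Y\|^8\le C.
\end{equation}
For part (ii) we need the following Gaussian estimate, which is proved at the end of this subsection.

\begin{lemma}\label{lem:tail}
Let $L\ge1$, $\eps=500L^{-1/2}$, $\Pi=\Pi(L)$ and $\tau_1=(1+\Pi+\eps\Pi/4)B$. If $N\sim\cN(0,\Delta)$ with $\Delta\preceq V$, then
\[
\bbE\big[\|N\|^2\one\{\|N\|^2>\tau_1\}\big]\le\tfrac19Be^{-L-2\sqrt L}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\cR_n\le Cn$ for every estimator, we may assume that $n$ exceeds any fixed polynomial in $d,K,\rho$. Let
\[
\eta:=(A+\lambda_1)/B\ge1/d,\qquad\rho':=\rho-11\sqrt{\rho\eta}.
\]
On the event $\cE$ of Lemma~\ref{lem:aux}(b), the sample matrices are positive definite, and
\begin{equation}\label{eq:plug}
|\hat\rho-\rho'|+|\hat B-B|\le Cn^{-1/8},\qquad\big|\,n\|\beta_\MLE-\beta_\MWLE\|_{\hat H_w}^2-\|D\|^2\big|\le Cn^{-1/8}\|D\|^2.
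\end{equation}
Let $\cG$ be the event that $\cE$ holds and the first case of \eqref{eq:rule} applies. By \eqref{eq:plug}, on $\cG$ we have
\begin{equation}\label{eq:selected}
\rho'\ge1-Cn^{-1/8},\qquad\|D\|^2\le(1+\rho')B+Cn^{-1/8}.
\end{equation}
On $\cE$, the normalized error of the rule is $Z:=U-D\one_\cG$, and $\|Z\|\le\|U\|+C$. Lemma~\ref{lem:aux}(c), \eqref{eq:lin} and $\bbP(\cE^c)\le Cn^{-3/2}$ now give
\begin{equation}\label{eq:risk}
\cR_n(\hat\beta^{(\rho)},M)\le\bbE[\|Z\|^2\one_\cE]+Cn^{-1/2}.
\end{equation}

\paragraph{Part (i).} Expanding the square shows that $\|\bar U\|^2$ has mean $B$ and variance at most $2\Tr(V^2)+C/n$. Also $\Tr(V^2)\le\lambda_1B$. By \eqref{eq:lin}, the following bounds hold for every unit vector $u$, up to additive errors $Cn^{-1/2}$:
\begin{equation}\label{eq:moments}
\bbE\|U\|^2\le B,\quad\bbE\|Y\|^2\le A,\quad\bbE(u^TU)^2\le\lambda_1,\quad\bbE\big|\|U\|^2-B\big|\le\sqrt{2\lambda_1B}.
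\end{equation}
The first inequality in \eqref{eq:selected} is deterministic. If it fails, then $\cG$ is empty and $Z=U$, and the claim follows. So assume that it holds.

On $\cG^c$ we have $\|Z\|^2=\|U\|^2\le\rho'B+|\|U\|^2-B|+Cn^{-1/8}$. On $\cG$ we have $Z=b+Y$, and
\[
\|Z\|^2=\|D\|^2-\|U\|^2+2U^T(b+Y)\le\rho'B+\big|\|U\|^2-B\big|+2|b^TU|+2\|U\|\|Y\|+Cn^{-1/8}.
\]
Write $b=\|b\|u$ for a deterministic unit vector $u$. On $\cG$,
\[
\|b\|\le\|D\|+\|U\|+\|Y\|\le\sqrt{2\rho B}+\|U\|+\|Y\|+Cn^{-1/8}.
\]
Combining the two cases, and applying Cauchy--Schwarz with \eqref{eq:moments}, we find
\[
\bbE\|Z\|^2\le\rho'B+\sqrt{2\lambda_1B}+2\sqrt{\lambda_1}\big(\sqrt{2\rho B}+\sqrt B+\sqrt A\big)+2\sqrt{AB}+Cn^{-1/8}.
\]
We have $A\le\eta B$ and $\lambda_1\le\min\{\eta,1\}B$. The terms with square roots therefore add up to at most $(3\sqrt2+6)B\sqrt{\rho\eta}\le(\rho-\rho')B$. With \eqref{eq:risk}, this proves part (i).

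\paragraph{Part (ii).} Now $b=0$. Let $\eps,\Pi,\tau_1$ be as in Lemma~\ref{lem:tail}. Since $1\le L\le\log(B/A)\le C$, we have $1/C\le\eps\le500$. By \eqref{eq:Qlower},
\[
\frac\eta\Pi\le\frac AB+\frac{\lambda_1}{\Pi B}\le e^{-L}+\frac1{2L}\le\frac1L.
\]
The function $s\mapsto s-11\sqrt{s\eta}$ is increasing where it is positive, and $\rho\ge(1+\eps)\Pi$. Hence
\[
\rho'\ge(1+\eps)\Pi-11\,\Pi\sqrt{501/L}\ge(1+\eps/2)\Pi.
\]
Put $\tau_2=(1+\Pi+\eps\Pi/3)B$. By \eqref{eq:plug}, on $\cE$ the rule selects MLE whenever $\|D\|^2\le\tau_2$.

Let $\zeta:\bbR\to[0,1]$ be a rescaling of a fixed smooth step function, equal to $0$ below $\tau_1$ and to $1$ above $\tau_2$. Let $g(z)=\|z\|^2\zeta(\|z\|^2)$. Since $Z=Y+D\one_{\cG^c}$, we have
\begin{equation}\label{eq:Zg}
\|Z\|\le\|Y\|+\sqrt{g(D)}\qquad\text{on }\cE.
\end{equation}
By Assumption~\ref{assm:bartlett}, $\bbE\,\varphi_U\varphi_Y^T=\bbE\,\varphi_Y\varphi_Y^T=\cI_T^{1/2}\cI_S^{-1}\cI_T^{1/2}$. So $\varphi_U-\varphi_Y$ has covariance
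\[
\Delta=V-\cI_T^{1/2}\cI_S^{-1}\cI_T^{1/2}\preceq V.
\]
Let $N\sim\cN(0,\Delta)$. We have $\|\nabla g(z)\|\le C(1+\|z\|)$ and $\|\nabla^3g\|\le C$. The first bound and \eqref{eq:lin} let us replace $D$ by $\bar U-\bar Y$ in $\bbE g(D)$ at a cost $Cn^{-1/2}$. The second lets us replace the $n$ summands of $\bar U-\bar Y$ one at a time by Gaussian vectors with the same covariance, at a cost $Cn^{-3/2}$ each (Lindeberg's argument). By Lemma~\ref{lem:tail},
\[
\bbE g(D)\le\bbE g(N)+Cn^{-1/2}\le\tfrac19Be^{-L-2\sqrt L}+Cn^{-1/2}.
\]
Finally, \eqref{eq:risk}, \eqref{eq:Zg} and $A\le Be^{-L}$ give
\[
\cR_n(\hat\beta^{(\rho)},M)\le\Big(\sqrt A+\tfrac13\sqrt B\,e^{-L/2-\sqrt L}\Big)^2+Cn^{-1/4}\le A+Be^{-L-\sqrt L}+Cn^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $\tau_0=(1+\Pi)B=\max\{2B,Q(L)\}$ and $r=\Pi B/\lambda_1$. Then $r\ge\Pi$, and $r\ge2L$ by \eqref{eq:Qlower}.

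The function $t\tau_0/2-\psi(t)$ is at least $L$ at the minimizer in \eqref{eq:Pi}. It is nondecreasing on $[0,1/(2\lambda_1)]$, because $\psi'\le B$ there. Hence some $t\in[1/(2\lambda_1),1/\lambda_1)$ satisfies $t\tau_0/2-\psi(t)\ge L$.

Since $t\tau_1\ge1$, every $s>\tau_1$ satisfies $s\le\tau_1(1+t(s-\tau_1))\le2\tau_1e^{t(s-\tau_1)/2}$. Also, $\bbE e^{t\|N\|^2/2}=\det(I-t\Delta)^{-1/2}\le e^{\psi(t)}$. The expectation in the lemma is therefore at most
\[
2\tau_1e^{-L}e^{-t(\tau_1-\tau_0)/2}\le254\,rB\,e^{-L}e^{-\eps r/16}\le254\,rB\,e^{-L}e^{-31\sqrt r}.
\]
Here we used $\tau_1\le127\,\Pi B$ and $\eps\ge500r^{-1/2}$. The claim follows, since $r\ge L$ and $254re^{-29\sqrt r}\le1/9$ for $r\ge1$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:lower} and Corollary \ref{cor:price}}
Consider the Gaussian problem in which one observes $X\sim\cN(\theta,V)$ with $\theta\in\bbR^d$. For a possibly randomized estimator $\delta$, let $r_\delta(\theta):=\bbE_\theta\|\delta-\theta\|^2$. The first lemma below embeds this problem in $\cM_K$. The second is the main step of the lower bound.

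\begin{lemma}\label{lem:embed}
Let $M^\star\in\cM_{K/2}$ be well-specified, and let $A=A(M^\star)$ and $V=V(M^\star)$. For each $\theta\in\bbR^d$ there are $M_{n,\theta}\in\cM_K$, with $M_{n,0}=M^\star$, that have the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $A(M_{n,\theta})\to A$, $V(M_{n,\theta})\to V$ and $k_n(M_{n,\theta})\le\theta^TV^{-1}\theta$.
\item Suppose $\limsup_n\cR_n(\hat\beta_n,M^\star)<\infty$. Then every subsequence has a further subsequence, and an estimator $\delta$, such that $\liminf\cR_n(\hat\beta_n,M_{n,\theta})\ge r_\delta(\theta)$ along it for every $\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gauss}
If $r_\delta(0)\le Be^{-L}$, then $\sup_\theta r_\delta(\theta)\ge B\max\{1,(1-30L^{-1/5})\Pi(L)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma~\ref{lem:embed}(b) to a subsequence that attains the limit inferior in the theorem. The resulting $\delta$ has $r_\delta(0)\le Be^{-L}$. Since $B(M_{n,\theta})\to B$, the limit inferior is at least $r_\delta(\theta)/B$ for every $\theta$. Lemma~\ref{lem:gauss} completes the proof.
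\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
Theorem~\ref{thm:upper} with $L=L^\star$ gives $\rho^\star\le(1+500(L^\star)^{-1/2})\Pi(L^\star)$. Theorem~\ref{thm:lower} with $L=L^\star-\log2$, combined with the last claim of Proposition~\ref{prop:Pi}, gives
\[
\rho^\star\ge\max\{1,(1-c(L^\star)^{-1/5})\Pi(L^\star)\}.
\]
This proves the first statement. It also gives $\rho^\star\asymp\Pi(L^\star)$ when $L^\star$ exceeds an absolute constant. For smaller $L^\star$, both quantities lie between $1$ and an absolute constant. Proposition~\ref{prop:Pi} now gives the second statement.
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Write $M^\star=M_{\beta^\star}$, and let $\varphi=\varphi_U$ and $H=H_w$ at $M^\star$. Define
\[
\varphi_n:=\varphi\one\{\|\varphi\|\le n^{1/4}\}-\bbE_{M^\star}\big[\varphi\one\{\|\varphi\|\le n^{1/4}\}\,\big|\,x\big].
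\]
Then $\|\varphi_n\|\le2n^{1/4}$ and $\bbE_{M^\star}\varphi_n\varphi_n^T\preceq V$. Since $\bbE_{M^\star}[\varphi\,|\,x]=0$, we also have $\varphi_n\to\varphi$ in $L^2$. Let $u=V^{-1}\theta$. For large $n$, let $M_{n,\theta}$ have the conditional density
\[
f(y\,|\,x;\beta^\star)\,\big(1+n^{-1/2}u^T\varphi_n(x,y)\big).
\]
For the finitely many remaining $n$, set $M_{n,\theta}=M^\star$.

\paragraph{Membership and part (a).} The second factor tends to one uniformly. Hence the moment bound holds with constant $K$ for large $n$. Moreover, $\bar\ell^v$ and its first two derivatives converge uniformly on $\Theta$ to their values under $M^\star$. By quadratic growth under $M^\star$, both minimizers tend to $\beta^\star$. So $H_v$, $G_v$, $A$ and $V$ converge as well.

Under $M^\star$ we have $H_v\succeq4I/K$. Thus, for large $n$, $\nabla^2\bar\ell^v\succeq2I/K$ on a fixed ball around $\beta^\star$, which gives the growth condition on this ball. Outside the ball, the condition follows from uniform convergence and the slack between $K/2$ and $K$. The same slack gives the other conditions, so $M_{n,\theta}\in\cM_K$. Bounding the Kullback--Leibler divergence by the chi-square divergence, we get $k_n(M_{n,\theta})\le\bbE_{M^\star}(u^T\varphi_n)^2\le\theta^TV^{-1}\theta$.

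\paragraph{Part (b).} Under $M_{n,\theta}$,
\[
\sqrt n\,\nabla\bar\ell^w(\beta^\star)=-H^{1/2}\,\bbE_{M^\star}[\varphi\varphi_n^T]\,u\ \to\ -H^{1/2}\theta .
\]
A Taylor expansion of the first-order condition then gives $\sqrt nH^{1/2}(\beta_w(M_{n,\theta})-\beta^\star)\to\theta$.

Under $M^\star$, expanding the logarithm shows that the log-likelihood ratio of the sample is $u^T\bar U-\frac12u^TVu+o_P(1)$. Let $\delta_n=\sqrt nH^{1/2}(\hat\beta_n-\beta^\star)$. By quadratic growth, $\delta_n$ is tight under $M^\star$. Along a further subsequence, $(\delta_n,\bar U)$ converges in law to a pair $(\delta,X)$ with $X\sim\cN(0,V)$.

We apply Le Cam's third lemma \citep[Example 6.5 and Theorem 6.6]{vdv1998}. Under $M_{n,\theta}$, the pair converges along the same subsequence to the law with density $\exp(u^TX-\frac12u^TVu)$ relative to the law of $(\delta,X)$. Under this law $X\sim\cN(\theta,V)$, and the conditional law of $\delta$ given $X$ does not depend on $\theta$. So $\delta$ is a randomized estimator in the Gaussian problem. By Lemma~\ref{lem:aux}(c), $2nR_{M_{n,\theta}}(\hat\beta_n)$ converges in law to $\|\delta-\theta\|^2$. Fatou's lemma gives the claim.
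\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
The Bayes risk of the prior $\cN(0,sV)$ is $sB/(1+s)$. Letting $s\to\infty$ gives $\sup_\theta r_\delta(\theta)\ge B$. We may therefore assume that $Q:=Q(L)\ge2B$ and $\eps:=L^{-1/5}\le1/30$. We take $V$ to be diagonal, and set
\[
r:=\frac{Q-B}{\lambda_1},\qquad m:=(1-15\eps)(Q-B),\qquad q:=B+m.
\]
Then $r\ge2\eps^{-5}$ by \eqref{eq:Qlower}, $B/2\le m\le\lambda_1r$, and $3B/2\le q\le2\lambda_1r$.

\paragraph{Step 1: the prior.} Tilting $\cN(0,V)$ by $e^{t\|x\|^2/2}$ produces the covariance $\Sigma_t=V(I-tV)^{-1}$. When $t$ is close to $1/\lambda_1$, the log-likelihood ratio of this tilt need not concentrate. We therefore cap $t$ and put the remaining energy into a deterministic shift.

Let $t$ be the largest number in $[0,(1-\eps)/\lambda_1]$ with $\Tr(\Sigma_t)\le q$. Write $\Sigma=\Sigma_t$ and $\mu^2=q-\Tr(\Sigma)\in[0,m]$. If $t$ is below the cap, then $\mu=0$ and $3B/2\le\Tr(\Sigma)\le B/(1-t\lambda_1)$. So in both cases
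\begin{equation}\label{eq:t}
t\ge\frac1{3\lambda_1},\qquad\mu^2\Big(\frac1{\lambda_1}-t\Big)=\frac{\eps\mu^2}{\lambda_1}\le\eps r,\qquad\|\Sigma\|=\Sigma_{11}\le\frac{\lambda_1}\eps.
\end{equation}
Draw $\theta\sim\cN(\mu e_1,\Sigma-V)$. Then $\bbE\|\theta\|^2=m$ and $\bbE\|\theta\|^4\le3m^2$, and $X$ has the marginal law $\cN(\mu e_1,\Sigma)$. In the rest of the proof, probabilities and expectations refer to this joint law.

\paragraph{Step 2: the likelihood ratio.} Let $T(X)$ be the log-density of $\cN(\mu e_1,\Sigma)$ relative to $\cN(0,V)$. Write $X=\mu e_1+\Sigma^{1/2}g$ with $g\sim\cN(0,I)$. Since $V^{-1}\Sigma-I=t\Sigma$,
\[
T=\frac t2\,g^T\Sigma g+\frac{\mu\sqrt{\Sigma_{11}}}{\lambda_1}\,g_1+\frac{\mu^2}{2\lambda_1}-\psi(t).
\]
The definition of $Q$ gives $tQ/2-\psi(t)\le L$. Using \eqref{eq:t} and $Q-q=15\eps\lambda_1r$, we obtain
\begin{align*}
\bbE\,T&=\frac{tq}2-\psi(t)+\frac{\mu^2}2\Big(\frac1{\lambda_1}-t\Big)\le L-\frac{t(Q-q)}2+\frac{\eps r}2\le L-2\eps r,\\
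{\sf Var}(T)&=\frac{t^2}2\Tr(\Sigma^2)+\frac{\mu^2\Sigma_{11}}{\lambda_1^2}\le\frac{q}{\eps\lambda_1}\le\frac{2r}\eps.
\end{align*}
Let $\mathcal H=\{T\le L-\eps r\}$. Chebyshev's inequality gives $\bbP(\mathcal H^c)\le2/(\eps^3r)\le\eps^2$.

\paragraph{Step 3: the Bayes risk.} A change of measure on $\mathcal H$ shows that $\delta$ is small there:
\[
\bbE[\|\delta\|^2\one_{\mathcal H}]\le e^{L-\eps r}\,r_\delta(0)\le Be^{-\eps r}\le\frac{2m}{\eps r}\le\eps^2m.
\]
Applying Cauchy--Schwarz twice, we conclude that
\[
\bbE\|\delta-\theta\|^2\ge\bbE\|\theta\|^2-\bbE[\|\theta\|^2\one_{\mathcal H^c}]-2\,\bbE[\|\theta\|\|\delta\|\one_{\mathcal H}]\ge(1-\sqrt3\,\eps-2\eps)\,m .
\]
The right side is at least $(1-19\eps)(Q-B)$, and $Q-B=B\,\Pi(L)$.
\end{proof}

\section{Proofs for Section \ref{sec:app}}
In all three examples, $w$ and $F$ have moments of every order under $M_\beta$, uniformly over $\beta\in\Theta$. The score identities hold, both population risks are strongly convex on $\Theta$, and $G_1,G_w$ are positive definite. So a suitable $K$ exists for each $d$. In each example $L^\star\to\infty$, and by Corollary~\ref{cor:price} it suffices to find the limit of $\Pi(L^\star)$.

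\begin{proof}[Proof of Theorem \ref{thm:balls}]
The density ratio equals $\kappa^d$ on the unit ball and vanishes elsewhere. Hence $G_w=\kappa^d\cI_T$ and $V=\kappa^dI$. By scaling, $\cI_S=\kappa^2\cI_T$, so $A=d\kappa^{-2}$ and $L^\star=(d+2)\log\kappa$. The equality case of Proposition~\ref{prop:Pi} gives $\Pi(L^\star)=\max\{1,h^{-1}(2L^\star/d)\}$, which has the stated limit. This limit is one if and only if $2\log\kappa\le h(1)=\log(e/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
Here $w(x)=\exp(\alpha^Tx-\|\alpha\|^2/2)$. Completing the square gives
\[
\cI_S=I,\qquad\cI_T=I+\alpha\alpha^T,\qquad G_w=e^{\gamma d}(I+4\alpha\alpha^T).
\]
So $A=(1+\gamma)d$. The matrix $e^{-\gamma d}V$ has $d-1$ eigenvalues equal to $1$, and one equal to $\nu=(1+4\gamma d)/(1+\gamma d)$, which increases to $4$. Therefore $L^\star/d\to\gamma$, and
\[
\frac{Q(L^\star)}B=\inf_{0<u<1/\nu}\frac{2L^\star-(d-1)\log(1-u)-\log(1-\nu u)}{u\,(d-1+\nu)}\ \to\ \inf_{0<u\le1/4}p(u),
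\]
where $p(u)=(2\gamma-\log(1-u))/u$. For the upper limit, fix $u<1/4$. For the lower limit, drop the nonnegative term $-\log(1-\nu u)$.

The derivative $p'(u)$ has the sign of $h(u/(1-u))-2\gamma$. If $2\gamma\ge h(1/3)$, the infimum is therefore $p(1/4)=8\gamma+4\log(4/3)$. If $2\gamma<h(1/3)$, then $p(1/4)<4/3$, so the limit of $\Pi(L^\star)$ and the claimed expression both equal one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
The density ratio takes only the values $0$ and $e^{\gamma d}$, so $V=e^{\gamma d}I$. We have
\[
A=\bbE_{x\sim\bbP_T}\Big[\frac{x^T\cI_S^{-1}x}{2+e^{x^T\beta^\star}+e^{-x^T\beta^\star}}\Big].
\]
For this source and $\|\beta^\star\|=1$, the eigenvalues of $\cI_S$ lie between two positive absolute constants when $d$ is large \citep[Appendix B.2]{ge2023}. The numerator is thus of order $d$, and the denominator lies in $[4,4e^{\sqrt d}]$. Hence $L^\star=\gamma d+O(\sqrt d)$. The equality case of Proposition~\ref{prop:Pi} completes the proof.
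\end{proof}

\section{Proofs for Section \ref{sec:approx}}
\subsection{Proofs for Theorem \ref{thm:approx_upper}}
We keep the notation $U,Y,b,D$. The first lemma confines the bias of MLE to an ellipsoid, and the second bounds the Gaussian risk over that ellipsoid.

\begin{lemma}\label{lem:bias}
Let $M_n\in\cM_K$ satisfy $k_n(M_n)\to k<\infty$ and $V(M_n)\to V$. Then the vectors $b=b(M_n)$ are bounded, and each of their limit points satisfies $b^TV^{-1}b\le4k$.
\end{lemma}

\begin{lemma}\label{lem:block}
The map $\Gamma$ is $1$-Lipschitz, and $\|\Gamma(z)\|^2\le2B+32\lambda_1J$ for all $z$. If $N\sim\cN(0,V)$ and $b^TV^{-1}b\le4k$, then
\[
\bbE\|N-\Gamma(N-b)\|^2\le c\,(A+\Lambda_k+\lambda_1\min\{k,J\}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:approx_upper}]
By compactness, it suffices to prove the bound along subsequences of ground truths $M_n\in\cM_K$ for which $A$, $V$ and $H_w$ converge and $k_n(M_n)\to k\in[0,\infty]$. The right side of the theorem converges along such a subsequence. We let $\Gamma$ denote the map built from the limits of $V$ and $A$.

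For large $n$, on the event $\cE$ of Lemma~\ref{lem:aux}(b), the point defining $\tilde\beta$ lies in $\Theta$. Its normalized error is
\[
Z=U-H_w^{1/2}\hat H_w^{-1/2}\,\hat\Gamma\big(\hat H_w^{1/2}H_w^{-1/2}D\big).
\]
By Lemma~\ref{lem:block}, $\|Z-U\|^2\le2B+32\lambda_1J+o(1)$ on $\cE$. As in \eqref{eq:risk}, we get $\cR_n\le\bbE[\|Z\|^2\one_\cE]+o(1)$. If $k=\infty$, this yields $\limsup\cR_n\le6B+64\lambda_1J$, which is the claim.

If $k<\infty$, Lemma~\ref{lem:bias} lets us assume that $b$ converges to a vector with $b^TV^{-1}b\le4k$. Then $D$ is tight. The value $\Gamma(z)$ is jointly continuous in $z$, $V\succ0$ and $A>0$. So $(Z-U+\Gamma(D))\one_\cE$ tends to zero in probability, and also in $L^2$ because it is bounded. By the Lipschitz property,
\[
\|U-\Gamma(D)\|\le\|Y\|+\|U-\Gamma(U-b)\|.
\]
By \eqref{eq:lin} and Lyapunov's central limit theorem, $U$ converges in law to $N\sim\cN(0,V)$, and $\|U\|^2$ is uniformly integrable. Hence $\limsup\cR_n\le2A+2\,\bbE\|N-\Gamma(N-b)\|^2$, and Lemma~\ref{lem:block} applies.
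\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Write $M=M_n$ and $M'=M_{\beta_1}$. The minimum defining $k_n$ is attained at $\beta_1$. So the source densities $p,p'$ of $(x,y)$ under $M,M'$ satisfy $\int(\sqrt p-\sqrt{p'})^2\le k_n/n$. By Cauchy--Schwarz, every square-integrable $g$ satisfies
\begin{equation}\label{eq:hell}
(\bbE_Mg-\bbE_{M'}g)^2\le\frac{2k_n}n\,(\bbE_Mg^2+\bbE_{M'}g^2).
\end{equation}
First take $g=w(\ell(\beta_1)-\ell(\beta_w))$. Then $\bbE_Mg\ge\|\beta_1-\beta_w\|^2/K$ by quadratic growth, and $\bbE_{M'}g\le0$ by Gibbs' inequality. Since $|g|\le wF\|\beta_1-\beta_w\|$, \eqref{eq:hell} gives $\|\beta_1-\beta_w\|=O(n^{-1/2})$. So $b$ is bounded.

Next fix $u\in\bbR^d$ and take $g=w\,u^TH_w^{-1/2}\nabla\ell(\beta_1)$. Then $\bbE_{M'}g=0$. A Taylor expansion at $\beta_w$ gives $\sqrt n\,\bbE_Mg=u^Tb+o(1)$ and $\bbE_Mg^2\to u^TVu$. Applying \eqref{eq:hell} to $g^2$ shows that $\bbE_{M'}g^2$ has the same limit. Applying it to $g$ then gives $\limsup(u^Tb)^2\le4k\,u^TVu$. Since $u$ is arbitrary, the claim follows.
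\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
All sums run over the indices with $P_j\ne0$. Let $s_j=2^{j+1}$. On the range of $P_j$, the eigenvalues of $V$ lie in $[s_j/4,s_j]$. In particular $s_j\le4\lambda_1$, so $\sum_js_j\le8\lambda_1$. Also $a_j^2\le2\Tr(P_j^2V)+4s_jJ$.

The map $z\mapsto(P_jz)_j$ is an isometry, its adjoint is a contraction, and each $\pi_j$ is $1$-Lipschitz. Hence $\Gamma$ is $1$-Lipschitz and $\|\Gamma(z)\|^2\le\sum_ja_j^2\le2B+32\lambda_1J$. For the same reasons,
\begin{align*}
\|N-\Gamma(N-b)\|^2&\le\sum_j\|P_jN-\pi_j(P_jN-P_jb)\|^2\\
&\le2\sum_j(\|P_jN\|-a_j)_+^2+2\sum_j\min\{\|P_jb\|^2,4a_j^2\}.
\end{align*}
The covariance of $P_jN$ has norm at most $s_j$. Gaussian concentration gives $\bbP(\|P_jN\|>a_j+u)\le e^{-J}e^{-u^2/(2s_j)}$ for $u\ge0$. The first sum therefore has expectation at most $2e^{-J}\sum_js_j\le16A$.

The second sum is at most
\[
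\sum_j\min\{\|P_jb\|^2,8\Tr(P_j^2V)\}+\min\{\|b\|^2,128\lambda_1J\}.
\]
The last term is at most $128\lambda_1\min\{k,J\}$, because $\|b\|^2\le4k\lambda_1$. For the remaining sum, fix $s\ge0$. The blocks with $s_j\ge8s$ contain only eigenvalues $\lambda_i\ge2s$, so they contribute at most $16\sum_i(\lambda_i-s)_+$. The other blocks contribute at most $8s\,b^TV^{-1}b\le32ks$. Since $\Lambda_k=\min_{s\ge0}\{ks+\sum_i(\lambda_i-s)_+\}$, the remaining sum is at most $32\Lambda_k$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:approx_lower}}
\begin{proof}
Lemma~\ref{lem:embed} provides an estimator $\delta$ with $r_\delta(0)\le a$. It suffices to find $\theta$ with $\theta^TV^{-1}\theta\le k$ at which $r_\delta(\theta)$ has the claimed size, and then to take $M_n=M_{n,\theta}$. Let $V$ be diagonal.

Put $k_i=\min\{1,(k-i+1)_+\}$, and draw $\theta_i=\pm\sqrt{k_i\lambda_i}$ with independent uniform signs. Any guess of the $i$-th sign is wrong with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. So some $\theta$ in the support has $r_\delta(\theta)\ge\Phi(-1)\sum_ik_i\lambda_i=\Phi(-1)\Lambda_k$.

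Next let $k'=\min\{k,\log_+(\lambda_1/a)\}$. Since $\Lambda_k\ge\lambda_1\min\{k,1\}$, the expression in the theorem is of order $\Lambda_k+\lambda_1k'$. If $k'<4$, it is of order $\Lambda_k$ and we are done. If $k'\ge4$, we use the two-point argument of \citet{brown1996} with $\theta=\sqrt{k'\lambda_1}\,e_1$. The likelihood ratio of $\cN(\theta,V)$ to $\cN(0,V)$ has second moment $e^{k'}$, so $\bbE_\theta\|\delta\|\le\sqrt{ae^{k'}}\le\sqrt{\lambda_1}$. Therefore $r_\delta(\theta)\ge\lambda_1(\sqrt{k'}-1)^2\ge\lambda_1k'/4$. Taking the better of the two choices of $\theta$ finishes the proof.
\end{proof}

\section{Auxiliaries}
The following expansions are standard. We include a proof because we need them uniformly over $\cM_K$.

\begin{lemma}\label{lem:aux}
For every $M\in\cM_K$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $v\in\{1,w\}$, $\bbE\|\hat\beta_v-\beta_v\|^8\le Cn^{-4}$ and $\bbE\|\hat\beta_v-\beta_v+H_v^{-1}\nabla\ell_n^v(\beta_v)\|^2\le Cn^{-2}$.
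\item There is an event $\cE$ with $\bbP(\cE^c)\le Cn^{-3/2}$ on which, for both $v$,
\[
\|\hat\beta_v-\beta_v\|+\|\hat H_v-H_v\|+\|\hat G_v-G_v\|\le Cn^{-1/8}.
\]
\item For all $\beta\in\Theta$, $R_M(\beta)\le C$ and $\big|2R_M(\beta)-\|\beta-\beta_w\|_{H_w}^2\big|\le C\|\beta-\beta_w\|^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=\hat\beta_v-\beta_v$ and $S=\sup_{\beta\in\Theta}\|\nabla\ell^v_n(\beta)-\nabla\bar\ell^v(\beta)\|$. Each coordinate of $v\nabla\ell(\beta)$ is bounded by $vF$ and is $vF$-Lipschitz in $\beta$. So these function classes have envelope $vF$ and uniform entropy integral at most $C$. The $L^8$ norm of the supremum of an empirical process is at most a constant times this integral times the $L^8$ norm of the envelope \citep[Theorem 2.14.1]{vdvw1996}. Thus $\bbE S^8\le Cn^{-4}$. Since $\hat\beta_v$ minimizes $\ell^v_n$,
\[
\|e\|^2/K\le(\bar\ell^v-\ell^v_n)(\hat\beta_v)-(\bar\ell^v-\ell^v_n)(\beta_v)\le S\|e\|,
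\]
which proves the first bound in (a).

Let $\bar F$ be the sample mean of $(1+w)^2F^2$, so that $\bbE\bar F^4\le K$. If $\|e\|<1/K$, then $\hat\beta_v$ is interior and $\nabla\ell^v_n(\hat\beta_v)=0$. Taylor's theorem then gives
\[
\|H_ve+\nabla\ell^v_n(\beta_v)\|\le\|\nabla^2\ell^v_n(\beta_v)-H_v\|\,\|e\|+\bar F\|e\|^2.
\]
By Cauchy--Schwarz, the right side has $L^2$ norm at most $C/n$. The event $\|e\|\ge1/K$ has probability at most $Cn^{-4}$, and the left side has $L^4$ norm at most $C$. So this event also contributes at most $C/n$ in $L^2$. This proves (a).

The variables $v\nabla^2\ell(\beta_v)$, $v^2\nabla\ell(\beta_v)\nabla\ell(\beta_v)^T$ and $(1+w)^2F^2$ have fourth moments at most $C$. By Markov's inequality, their sample means are within $n^{-1/8}$ of their expectations outside an event of probability $Cn^{-3/2}$. By (a), $\|e\|\le n^{-1/8}$ outside an event of probability $Cn^{-3}$. Replacing $\beta_v$ by $\hat\beta_v$ changes the first two sample means by at most $2\bar F\|e\|$. This proves (b).

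Part (c) follows from Taylor's theorem, since $\nabla\bar\ell^w(\beta_w)=0$ and $\|\nabla^j\bar\ell^w\|\le K$ for $0\le j\le3$.
\end{proof}

\end{document}
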